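# Envy-Free and Efficient Allocation Without Money: Sharp Finite-Market Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ashlagi and Shi proved that, with a continuum of agents and a continuous prior of full relative support, every incentive-compatible and Pareto-efficient allocation of lotteries is a competitive equilibrium with equal incomes (CEEI). We prove a quantitative version for envy-free and efficient allocations in markets of any size. Suppose that, for each triple of services, the preference intensities of the agents who rank it at the top leave no gap longer than $\delta$. Then the convex hull of the assigned lotteries that use at most two services is within $2\delta$ of a common budget set, for any number $m\ge3$ of services. When $n$ agents are drawn independently from a prior with a density, all but at most $m-2$ of them hold such lotteries. For the symmetric logit prior and $4\le m\le n^{1/4}$, the worst-case distance is $\Theta(m^3\log n/n)$ with high probability. If the exceptional agents are counted and $m$ is fixed, it is $\Theta((\log n/n)^{1/(m-2)})$. In the continuum, a density and $\delta=0$ give CEEI almost everywhere. Full relative support, with no continuity, is necessary and sufficient for CEEI everywhere.

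*Keywords:* market design; assignment; envy-freeness; pseudomarkets; large-market approximation

## 1. Introduction

School seats, dormitory rooms, and places in courses are often distributed by lottery. A planner who wishes to optimize such a system must choose a lottery for every utility vector that an agent might have. Ashlagi and Shi (2016, Theorem 1) reduced this task to choosing one price per service. They showed that every incentive-compatible and Pareto-efficient rule lets all agents buy probabilities from the same budget set, so that it is a CEEI. They assume a continuum of agents, a continuous prior, and a positive mass of agents near every direction of relative preference.

No finite market meets these assumptions. With $m$ services, the directions form an $(m-2)$-dimensional sphere, and covering it to precision $\varepsilon$ takes on the order of $\varepsilon^{-(m-2)}$ agents. Moreover, Miralles and Pycia (2017) showed that equilibria with vanishing income differences do not characterize the envy-free and efficient allocations of large finite markets.

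This paper shows that the characterization does extend to finite markets if the error is measured in probability rather than in income. The diversity that it needs is one-dimensional. Among agents whose three best services are given, we record where the utility of one of the three lies relative to the other two. The *mesh* $\delta$ is the longest gap in these numbers. Theorem 1 shows that, in any envy-free and efficient allocation, the lotteries on at most two services span a set within $2\delta$ of a budget set. The bound does not depend on the capacities or on the numbers of agents and services.

The case $\delta=0$ strengthens the continuum theorem in two ways (Theorem 2). For priors with a density, zero mesh gives CEEI for almost every agent, even if most rankings of the services never occur. For the original conclusion, CEEI at every utility vector, continuity can be dropped, and full relative support is exactly what is required.

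We then study $n$ agents drawn independently from a prior with a density (Theorems 3 and 4). At most $m-2$ of them hold lotteries on more than two services. For the others, under the symmetric logit prior with $4\le m\le n^{1/4}$, the distance to a budget set has order $m^3\log n/n$ in the worst case over allocations and capacities. The exceptional agents are responsible for the curse of dimensionality: when they are included and $m$ is fixed, the order becomes $(\log n/n)^{1/(m-2)}$.

### 1.1. Related Literature

Three lines of research bear on these results. The first derives equal incomes from fairness and efficiency in atomless exchange economies (Varian 1976, Kleinberg 1980, Champsaur and Laroque 1981, Zhou 1992). We take from it the idea that envy-freeness equalizes the incomes of agents with nearby preferences. CEEI for lotteries is due to Hylland and Zeckhauser (1979), and its characterization to Ashlagi and Shi (2016). We use their representation of a rule by a convex menu.

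The second concerns finite assignment markets. Miralles and Pycia (2021) prove a second welfare theorem for them. The closest positive result is that of Tröbst and Vazirani (2024). In a hardness reduction, they add interpolating agents and a scarce good that prevents satiation, and they show that budgets are nearly equal in the market so constructed. We follow them in obtaining prices by linear programming duality and then comparing nearby agents. Our bound applies to a given market and allows satiation.

The third varies the axioms. Liu and Pycia (2013) derive the probabilistic serial allocation from ordinal efficiency and envy-freeness when preferences are rich. The mesh is a cardinal richness condition in the same spirit. Tokarski (2026) drops Pareto efficiency and asks when CEEI maximizes welfare.

## 2. The Environment

There is a set $S$ of $m\ge3$ services. The set of lotteries over $S$ is $\Delta$, and $e_s$ is the lottery that gives $s$ for sure. A lottery is *simple* if it uses at most two services.

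A *market* is a probability space $(I,\nu)$ of agents with measurable utility vectors $u^i\in\mathbb R^S$. The *prior* $F$ is the law of $u^i$. An *allocation* is a measurable assignment of lotteries $x^i\in\Delta$. It is *envy-free* if $u^i\cdot x^i\ge u^i\cdot x^j$ for all $i,j$. It is *Pareto efficient* if no allocation with the same average is weakly preferred by all agents and strictly preferred by a positive measure of them. It is *valid* if it has both properties. Efficiency holds the average fixed, so the results apply to all capacities at once.

In a *continuum market*, $I=\mathbb R^S$, $u^i=i$, and $\nu=F$. Envy-freeness is then incentive compatibility, and valid allocations are exactly the valid rules of Ashlagi and Shi for one type of agent. In a *finite market*, $\nu$ is uniform on $\{1,\dots,n\}$.

A *budget set* is a nonempty set
$$B(a)=\{y\in\Delta: a\cdot y\le1\},\qquad a\in(0,\infty]^S,$$
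where $\infty\cdot0=0$. Requiring instead that $a\in[0,\infty]^S$ and $\min_s a_s=0$ gives the same family. To convert in one direction, replace $a$ by $(a-\min a)/(1-\min a)$, reading $0/0$ as $0$. In the other, replace $a$ by $(1+a)/2$. Likewise, every nonempty set $\{y\in\Delta:p\cdot y\le\beta\}$ with $p\in\mathbb R^S$ is a budget set. An allocation is *CEEI* on a set of agents if they all receive optimal lotteries from one budget set.

The *menu* $X$ of an allocation is the closed convex hull of the assigned lotteries. Under envy-freeness, $x^i$ maximizes $u^i\cdot y$ over $X$. The *simple menu* $X_2$ is the convex hull of the simple lotteries in $X$. In a finite market, it is the convex hull of the simple lotteries that agents hold.

We use the total variation distance $d(y,z)=\frac12\|y-z\|_1$ and the induced Hausdorff distance $d_H$. For compact $Y\subseteq\Delta$, let
$$\operatorname{gap}(Y)=\min\{d_H(Y,B):B\text{ is a budget set}\},$$
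with $\operatorname{gap}(\varnothing)=1$. The minimum is attained, by Lemma 4 in the appendix. Writing $\operatorname{osc}(u)=\max_su_s-\min_su_s$, we have $|u\cdot y-u\cdot z|\le\operatorname{osc}(u)\,d(y,z)$.

Finally, let $D=\{v\in\mathbb R^S:\sum_sv_s=0\}$. The *direction* of a nonconstant $u$ is its projection onto $D$, scaled to Euclidean length one. A prior has *full relative support* if every nonempty open set of directions has positive measure.

## 3. Characterization of Valid Allocations

### 3.1. Markets of Any Size

For distinct services $r,s,t$, define
$$U_{rst}=\{u: u_t>u_r,\text{ and }u_r>u_q\text{ for all }q\notin\{r,s,t\}\},\qquad \alpha_{rst}(u)=\frac{u_s-u_r}{u_t-u_r}.$$
Thus $\alpha_{rst}$ is the utility of $s$ on the scale where $r$ is worth $0$ and $t$ is worth $1$.

**Definition 1 (Mesh).** The *mesh* $\delta$ of a market is the supremum of the lengths of the open intervals $J\subseteq(-1,2)$ such that, for some ordered triple $(r,s,t)$,
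$$F\{u\in U_{rst}:\alpha_{rst}(u)\in J\}=0.$$
It is $0$ if there is no such interval.

Small mesh asks for no diversity in how agents value the services outside their top three.

**Theorem 1.** *In any market with mesh $\delta<1$, every valid allocation satisfies*
$$\operatorname{gap}(X_2)\le2\delta.$$
*In particular, there is a budget set $B$ such that every assigned simple lottery is within distance $2\delta$ of $B$, and every agent $i$ has*
$$u^i\cdot x^i\ \ge\ \max_{y\in B}u^i\cdot y-2\delta\operatorname{osc}(u^i).$$

All proofs are in the appendix. The idea of this one is as follows. Efficiency provides prices for finitely many test agents. Let $o$ be a cheapest service. A test agent never receives a service that she ranks below $o$, so an agent in $U_{ost}$ stays on the triangle $\{o,s,t\}$. We compare the test agents whose intensities lie just above and just below the price ratio $p_s/p_t$. Since neither is envious, the menu nearly follows a budget line on this triangle. Triangles that share an edge $\{o,t\}$ must agree on how much of $t$ is offered there. Any two such edges lie in a common triangle, so errors never accumulate along a chain.

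The theorem does not conflict with Miralles and Pycia (2017), because it makes no claim about incomes. An agent who gets her favorite service with probability $1-\varepsilon$ may spend far less than others do, although more income would change her lottery by at most $\varepsilon$.

**Remark 1.** The bound tolerates envy. Suppose that $x$ is Pareto efficient and that $u^i\cdot x^i\ge u^i\cdot x^j-\varepsilon$ for all $i,j$. For $\tau>0$, let $\delta_\tau$ be the mesh after adding the requirement $u_t-u_r\ge\tau$ to $U_{rst}$. Then $\operatorname{gap}(X_2)\le2(\delta_\tau+\varepsilon/\tau)$. Indeed, the proof of the bound uses envy-freeness only in Lemma 2, and each inequality there loses at most $\varepsilon/\tau$.

### 3.2. Continuum Markets

**Theorem 2.** *Consider a continuum market with prior $F$.*

*(a) If $F$ has a density and zero mesh, then every valid allocation is CEEI on a set of full measure.*

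*(b) Let $F$ be arbitrary, possibly with atoms. Every valid allocation is CEEI on all of $\mathbb R^S$ if and only if $F$ has full relative support.*

The "if" half of part (b) is Theorem 1 of Ashlagi and Shi without their continuity assumption.

For an example of part (a), label the services $1,\dots,m$. Each agent picks three services at random and draws their utilities independently and uniformly from $(0,1)$. Every other service $q$ gets an independent uniform utility in $(-q-1,-q)$. This prior has a density and zero mesh. It produces only $m(m-1)(m-2)$ of the $m!$ rankings, whereas full relative support requires all of them.

## 4. Random Finite Markets

Now draw $n$ utility vectors independently from a prior $F$ with a density, and let $\delta_n$ be the mesh of the resulting finite market. Let $\Gamma_2$ and $\Gamma$ be the suprema of $\operatorname{gap}(X_2)$ and $\operatorname{gap}(X)$ over all its valid allocations, and hence over all capacities. Write $\operatorname{sep}(u)=\min_{s\ne t}|u_s-u_t|$.

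A *logit* prior has $u_s=\bar u_s+b\,\epsilon_s$, where $b>0$ and the $\epsilon_s$ are independent standard Gumbel variables. This is the family that Ashlagi and Shi use for Boston. Its *shares* are $\sigma_s=e^{\bar u_s/b}/\sum_qe^{\bar u_q/b}$, and it is *symmetric* if they are equal.

### 4.1. Convergence to CEEI

**Theorem 3.** *Suppose that $F$ has a density.*

*(a) Almost surely, every valid allocation gives simple lotteries to all but at most $m-2$ agents. If also $\delta_n<1$, there is a budget set $B$, depending on the allocation, such that all but at most $m-2$ agents $i$ satisfy*
$$d(x^i,z)\le2\delta_n\,\frac{\operatorname{osc}(u^i)}{\operatorname{sep}(u^i)}\qquad\text{for every }z\in\arg\max_{y\in B}u^i\cdot y.$$

*(b) Let $\kappa>0$, and suppose that $F\{u\in U_{rst}:\alpha_{rst}(u)\in J\}\ge\kappa|J|$ for all triples and all intervals $J\subseteq(-1,2)$. For $n\ge5$, with probability at least $1-1/n$,*
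$$\Gamma_2\le2\delta_n\le\frac{8\log n}{\kappa n}.$$

*(c) Every logit prior satisfies the hypothesis of (b) with $\kappa=\frac29\min_s\sigma_s^3$.*

Part (a) compares the lotteries themselves with those of an exact CEEI, whose aggregate allocation may differ accordingly.

### 4.2. Sharpness of the Rates

**Theorem 4.** *(a) For the symmetric logit prior, there is an absolute constant $c>0$ such that*
$$c\,\frac{m^3\log n}{n}\ \le\ \Gamma_2\ \le\ 36\,\frac{m^3\log n}{n}$$
*with probability tending to one as $n\to\infty$, uniformly over $4\le m\le n^{1/4}$.*

*(b) Fix $m\ge3$. Suppose that $F$ has a density, and that the direction of $u$ has a density on the sphere bounded away from $0$ and $\infty$. There are constants $c_F,C_F>0$ such that, with probability tending to one,*
$$c_F\Big(\frac{\log n}{n}\Big)^{1/(m-2)}\le\ \Gamma\ \le C_F\Big(\frac{\log n}{n}\Big)^{1/(m-2)}.$$

Part (a) and Theorem 3 show that the bound $2\delta$ is optimal up to an absolute factor for every $m\ge4$. Part (b) covers logit priors, whose projections onto $D$ have positive, continuous densities with exponential decay.

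Both lower bounds add one unaffordable lottery to a budget set. In (a), each price is placed in a gap of the sample, so that one vertex of the budget set can be improved without causing envy. In (b), prices are set equal to the direction of an isolated agent. She can then be given a lottery just beyond the center of the budget facet, which nobody else prefers to her own.

## 5. Discussion

The reduction from allocations to prices has a finite-market foundation. Under the symmetric logit prior, the error for all but $m-2$ agents vanishes once $n/\log n$ is large compared with $m^3$.

The results have limits. In finite markets they concern envy-freeness, which is then distinct from strategy-proofness. They require exact efficiency. Small mesh requires every service to be somebody's favorite. The lower bounds concern menus and choose capacities after the sample is drawn, so the sharp rate for capacities fixed in advance remains open.

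## Appendix. Omitted Proofs

Within each subsection, the main argument comes first and its lemmas are proved afterward.

### A.1. Markets of Any Size

**Proof of Theorem 1.** Say that $p\in\mathbb R^S$ *supports* agent $i$ if, for some $\mu_i>0$, the lottery $x^i$ uses only services that maximize the *score* $u^i_s-\mu_ip_s$.

**Lemma 1.** *If $x$ is Pareto efficient, then for every $k$, almost every $k$-tuple of agents is supported by a common price vector.*

Fix $\delta<\eta'<\eta<1$. Choose finitely many open intervals of length $\eta'$ in $(-1,2)$ so that every open interval of length $\eta$ in $(-1,2)$ contains one of them. For each triple and each chosen interval, the agents in $U_{rst}$ with $\alpha_{rst}$ in that interval have positive measure. Applying Lemma 1 to the product of these sets gives finitely many *test agents* supported by a common $p$. For every triple and every open interval of length $\eta$ in $(-1,2)$, some test agent in $U_{rst}$ has $\alpha_{rst}$ in that interval.

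Shift $p$ so that $\min_sp_s=0$, and fix $o$ with $p_o=0$. Comparing scores gives the following fact.

(D) *A test agent receives none of a service if she strictly prefers another service that costs no more.*

Every service is the unique favorite of some test agent, so (D) gives $e_t\in X$ whenever $p_t=0$. Let $\theta_t$ be the largest number in $[0,1]$ for which
$$w^t=(1-\theta_t)e_o+\theta_te_t$$
lies in $X$. Then $w^t\in X_2$, and $\theta_t=1$ if $p_t=0$.

**Lemma 2.** *Let $o,s,t$ be distinct, with $p_s\le p_t$ and $p_t>0$. Put $\rho=p_s/p_t$. Every $y\in X$ supported on $\{o,s,t\}$ satisfies*
$$\rho y_s+y_t\le\theta_t+\eta,\tag{1}$$
$$y_s+y_t\le\theta_s+\eta.\tag{2}$$
*Moreover, some $y\in X$ supported on $\{o,s\}$ or on $\{s,t\}$ satisfies*
$$\rho y_s+y_t\ge\theta_t-\eta.\tag{3}$$

Define
$$\beta=\max_tp_t(\theta_t-\eta)\ge0,\qquad B=\{y\in\Delta:p\cdot y\le\beta\}.$$
Let $\theta_t^*=\min\{1,\beta/p_t\}$, with $\theta^*_t=1$ if $p_t=0$.

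**Lemma 3.** *For every $t$, $|\theta_t-\theta^*_t|\le\eta$.*

We show that $d_H(X_2,B)\le2\eta$. The distance to a convex set is a convex function, so it suffices to treat the simple lotteries in $X$ and the vertices of $B$.

*Simple lotteries in $X$ are near $B$.* Let $y\in X$ be supported on $\{s,t\}$, where $s\ne t$ and $p_s\le p_t$. If $p_t=0$, then $y\in B$. If $s=o$, then $y_t\le\theta_t^*+\eta$, so $y$ is within $\eta$ of $B$. Otherwise, (1) gives
$$p\cdot y\le p_t(\theta_t+\eta)\le\beta+2\eta p_t.$$
If $y_t\ge2\eta$, moving mass $2\eta$ from $t$ to $o$ gives a point of $B$. If $y_t<2\eta$, then (2) and Lemma 3 give $\theta_s^*\ge1-2\eta$. Both $y$ and $(1-\theta^*_s)e_o+\theta_s^*e_s\in B$ then put mass at least $1-2\eta$ on $s$, so they are within $2\eta$ of each other.

*Vertices of $B$ are near $X_2$.* A vertex $e_s$ of $B$ has $\theta^*_s=1$ and is within $\eta$ of $w^s$. Any other vertex $z$ has support $\{s,t\}$, with $p_s<\beta<p_t$ and $p\cdot z=\beta$. If $s=o$, then $z_t=\theta_t^*$, so $z$ is within $\eta$ of $w^t$. Otherwise, Lemma 3 gives
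$$\theta_s\ge1-\eta,\qquad\rho z_s+z_t=\theta_t^*\le\theta_t+\eta.\tag{4}$$
Take a lottery $y\in X_2$ as in (3). There are three cases.

1. Suppose that $y_s\ge z_s$. Choose $z'$ on the segment $[y,w^t]\subseteq X_2$ with $z'_s=z_s$. Both endpoints satisfy (3), so $z'$ does too. By (4), $z'_t\ge z_t-2\eta$. Hence $d(z,z')\le2\eta$.
2. Suppose that $y_s<z_s$ and that $y$ is supported on $\{s,t\}$. Then $z$ is a mixture of $y$ and $e_s$. Replacing $e_s$ by $w^s$ gives a point of $X_2$ within $\eta$ of $z$.
3. Suppose that $y_s<z_s$ and that $y$ is supported on $\{o,s\}$. Then $\rho z_s\ge\theta_t-\eta$, so $z_t\le2\eta$ by (4). Both $z$ and $w^s$ put mass at least $1-2\eta$ on $s$, so $d(z,w^s)\le2\eta$.

Letting $\eta\downarrow\delta$ bounds the infimum of $d_H(X_2,B)$ over budget sets by $2\delta$. The next lemma shows that this infimum is attained.

**Lemma 4.** *For each $o\in S$, the map $a\mapsto B(a)$ is Hausdorff continuous on the compact space $\{a\in[0,\infty]^S:a_o=0\}$.*

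The remaining assertions hold because every assigned simple lottery lies in $X_2$, and $x^i$ is optimal for agent $i$ in $X\supseteq X_2$. □

**Proof of Lemma 1.** For a tuple $(i_1,\dots,i_k)$, consider the linear program
$$\max\ \sum_ju^{i_j}\cdot\xi^j\quad\text{subject to}\quad\sum_j\xi^j=0,\quad x^{i_j}+\xi^j\in\Delta,\quad u^{i_j}\cdot\xi^j\ge0.$$
Its optimal solution of least Euclidean norm is a semialgebraic, hence Borel, function of the data. Let $\bar\xi^j(i)$ be the integral of this solution's $j$th component over the other $k-1$ agents, holding $i_j=i$.

The allocation $x^i+\frac1k\sum_j\bar\xi^j(i)$ takes values in $\Delta$, has the same average as $x$, and is weakly preferred by everyone. By efficiency, $u^i\cdot\bar\xi^j(i)=0$ for every $j$ and almost every $i$. The integrands are nonnegative, so the program has value zero for almost every tuple.

For such a tuple, $\xi=0$ is optimal. Take Lagrange multipliers $p$ for the first constraint and $\lambda_j\ge0$ for the last. Then $x^{i_j}$ maximizes $((1+\lambda_j)u^{i_j}-p)\cdot y$ over $\Delta$. Set $\mu_{i_j}=1/(1+\lambda_j)$. □

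**Proof of Lemma 2.** Take a test agent in $U_{ost}$. Rescale her utilities, and her multiplier $\mu$ with them, so that $(u_o,u_s,u_t)=(0,\alpha,1)$. By (D), she receives only $o$, $s$, and $t$. Her scores for $o$ and $t$ are $0$ and $1-\mu p_t$. Her score for $s$ is
$$(\alpha-\rho)+(1-\rho)\cdot0+\rho\,(1-\mu p_t).$$

First choose her with $\alpha\in(\rho-\eta,\rho)$. Then $s$ does not have maximal score, so her lottery is supported on $\{o,t\}$ and is worth at most $\theta_t$. Envy-freeness gives $\alpha y_s+y_t\le\theta_t$, which implies (1).

Next choose her with $\alpha\in(\rho,\rho+\eta)$. Now $o$ and $t$ cannot both have maximal score, so her own lottery $y$ is supported on $\{o,s\}$ or on $\{s,t\}$. She weakly prefers it to $w^t$, so $\alpha y_s+y_t\ge\theta_t$. This implies (3).

Finally, take a test agent in $U_{ots}$ with rescaled utilities $(u_o,u_t,u_s)=(0,\alpha,1)$ and $\alpha\in(1-\eta,1)$. By (D), she receives only $o$ and $s$. Envy-freeness gives $y_s+\alpha y_t\le\theta_s$ for every $y\in X$ supported on $\{o,s,t\}$, which implies (2). □

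**Proof of Lemma 3.** Fix $s$. We may assume that $p_s>0$. The definition of $\beta$ gives $\theta_s-\eta\le\theta_s^*$. The bound $\theta_s^*\le\theta_s+\eta$ is immediate if $\theta_s\ge1-\eta$, so suppose that $\theta_s<1-\eta$. It suffices to prove
$$p_t(\theta_t-\eta)\le p_s(\theta_s+\eta)\qquad\text{for every }t.$$
This is clear if $t=s$ or $p_t=0$. For any other $t$ with $p_t\le p_s$, apply (1) to $w^t$ with the roles of $s$ and $t$ exchanged. This gives $p_t\theta_t\le p_s(\theta_s+\eta)$.

If $p_t>p_s$, then by (2) no point of $X$ is supported on $\{s,t\}$. The lottery in (3) is therefore supported on $\{o,s\}$, and $p_t(\theta_t-\eta)\le p_sy_s\le p_s\theta_s$. □

**Proof of Lemma 4.** Let $a^k\to a$. If $y^k\in B(a^k)$ converges to $y$ along a subsequence, then $a\cdot y\le\liminf a^k\cdot y^k\le1$ along it, so $y\in B(a)$. Conversely, if $y\in B(a)$, then $a^k\cdot y\to a\cdot y\le1$. Hence, for each $\varepsilon\in(0,1)$, the point $(1-\varepsilon)y+\varepsilon e_o$ eventually lies in $B(a^k)$. Since $\Delta$ is compact, these two facts give Hausdorff convergence. □

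### A.2. Continuum Markets

**Proof of Theorem 2.** Suppose that $u$ has distinct coordinates and that three services $r,s,t$ have equal scores $u_q-\mu p_q$. Then their prices are distinct, and
$$\alpha_{rst}(u)=\alpha_{rst}(p).\tag{5}$$

**Lemma 5.** *Let $F$ have a density. For almost every $(u^1,\dots,u^{m-1})$, there are no $p$ and $\mu_1,\dots,\mu_{m-1}$ such that every vector $u^j-\mu_jp$ has three or more maximal coordinates.*

*Part (a).* By Lemmas 1 and 5, almost every $(m-1)$-tuple contains an agent with a simple lottery. Hence almost every agent has a simple lottery. By Theorem 1, $X_2$ is a budget set. Each such agent's lottery lies in $X_2$ and is optimal for her in the larger set $X$.

*Part (b), sufficiency.* Under full relative support, every nonempty open set of utility vectors that is invariant under positive affine rescaling has positive measure. So the mesh is zero, and $X_2$ is a budget set. It remains to show that $X=X_2$.

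Otherwise, the invariant open set
$$O=\Big\{u:\max_{y\in X}u\cdot y>\max_{y\in X_2}u\cdot y\Big\}$$
is nonempty, and no agent in it has a simple lottery. Choose $\binom m3+1$ points of $O$, each with distinct coordinates, such that no two have the same $\alpha_{rst}$ for any triple. These properties persist when the points range over small invariant open neighborhoods. The product of these neighborhoods has positive measure, so by Lemma 1 it contains a tuple supported by a common $p$. Two lotteries in this tuple share three services, which contradicts (5).

*Part (b), necessity.* We use two lemmas that also serve in the proof of Theorem 4.

**Lemma 6.** *Let $B=\{y\in\Delta:p\cdot y\le\beta\}$ be nonempty, and let $y^*\in\Delta$. Give $y^*$ to the agents who strictly prefer it to all of $B$. Give every other agent a vertex of $B$ that is cheapest among her optimal lotteries in $B$, breaking ties in a fixed order. This allocation is envy-free. It is Pareto efficient if almost every agent who receives $y^*$ has a positive affine rescaling $v$ of her utilities with $v\le p$ and $v\cdot y^*=p\cdot y^*$.*

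**Lemma 7.** *Let $p\in D$ be a unit vector, and let $0<R\le1$. Put*
$$\gamma=\frac R{2m},\qquad B=\{y\in\Delta:p\cdot y\le0\},\qquad y^*=\tfrac1m\mathbf 1+\gamma p.$$
*No agent whose direction $v$ satisfies $\|v-p\|_2\ge R$ strictly prefers $y^*$ to all of $B$. Every compact $Y$ with $y^*\in Y\subseteq\operatorname{conv}(B\cup\{y^*\})$ has*
$$\operatorname{gap}(Y)\ge\frac{R}{6m(2m+1)}.$$

If full relative support fails, then for some $p$ and $R$ the directions within $R$ of $p$ have measure zero. Apply Lemma 6 with the $B$ and $y^*$ of Lemma 7. Only a null set of agents receives $y^*$, so the allocation is valid. The agent $u=p$ does receive $y^*$, so $\operatorname{gap}(X)>0$. If the allocation were CEEI on all of $\mathbb R^S$, then $X$ would have the same support function as a budget set and would equal it. □

**Proof of Lemma 5.** Almost surely, each $u^j$ has distinct coordinates. There are finitely many ways to choose a triple for each $j$, so fix one choice. By (5), the vector of the $m-1$ utility ratios must equal the corresponding vector of price ratios.

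The price ratios are unchanged by nonconstant affine transformations of $p$, so we may fix two prices in the first triple at $0$ and $1$. The possible vectors then lie in a smooth image of an open subset of $\mathbb R^{m-2}$, which is a null subset of $\mathbb R^{m-1}$. The utility ratios are independent and each has a density, so they almost surely avoid this set. □

**Proof of Lemma 6.** Every agent receives a best element of $B\cup\{y^*\}$, so there is no envy. We claim that, for almost every agent, a weakly better lottery costs at least as much as her own, and a strictly better one costs strictly more. For an agent served from $B$, this holds because her lottery is a cheapest optimum in $B$. For an agent who receives $y^*$, it follows from $p\cdot y\ge v\cdot y$ and $v\cdot y^*=p\cdot y^*$. A Pareto improvement would therefore raise the average cost, which the average allocation fixes. □

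The proof of Lemma 7 uses a test for being far from every budget set.

**Lemma 8.** *Let $Y\subseteq\Delta$ be compact, and let $\bar y\in Y$ have all its positive coordinates at least $\omega>0$. If $\bar y$ is a convex combination of lotteries $z^1,\dots,z^k$, then some $z^j$ is within $(1+1/\omega)\operatorname{gap}(Y)$ of $Y$.*

**Proof of Lemma 8.** Write $g=\operatorname{gap}(Y)=d_H(Y,B(a))$, where $a\ge0$ and $a_o=0$ for some $o$. The claim is trivial unless $g<\omega$. Some $w\in B(a)$ is within $g$ of $\bar y$, so $w\ge(1-g/\omega)\bar y$ coordinatewise. Hence $(1-g/\omega)\,a\cdot\bar y\le1$. Choose $j$ with $a\cdot z^j\le a\cdot\bar y$. The point $(1-g/\omega)z^j+(g/\omega)e_o$ lies in $B(a)$. It is within $g/\omega$ of $z^j$ and within $g$ of $Y$. □

**Proof of Lemma 7.** We have $v\cdot y^*\le\gamma$. If $v\cdot p\le0$, the lottery $(\mathbf 1+v)/m$ lies in $B$ and is worth $1/m\ge\gamma$. Otherwise, $v$ and $p$ form an angle $\phi<\pi/2$. The component $v'$ of $v$ orthogonal to $p$ then has length
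$$\sin\phi\ge\sin(\phi/2)=\tfrac12\|v-p\|_2\ge R/2.$$
The lottery $(\mathbf 1+v'/\|v'\|_2)/m$ lies in $B$ and is worth $\|v'\|_2/m\ge\gamma$. This proves the first claim.

All coordinates of $y^*$ are at least $1/(2m)$. It is a convex combination of the vertices of $\{y\in\Delta:p\cdot y=\gamma\}$, which are simple. Let $z$ be such a vertex. Let $w=(1-\lambda)w'+\lambda y^*$, with $w'\in B$, be a point of $Y$ at distance $\varepsilon$ from $z$. Since $z$ omits a service, $\lambda\le2m\varepsilon$. Thus
$$\gamma=p\cdot z\le p\cdot w+2\varepsilon\le\lambda\gamma+2\varepsilon\le3\varepsilon.$$
Lemma 8 with $\omega=1/(2m)$ gives the second claim. □

### A.3. Convergence in Random Markets

**Proof of Theorem 3.** *Part (a).* In a finite market, the tuple of all agents has positive measure. By Lemma 1, one price vector $p$ therefore supports everyone. Apply Lemma 5 to every set of $m-1$ agents. Almost surely, whatever the prices and multipliers, at most $m-2$ agents have three or more services of maximal score. Call the others *regular*. Their lotteries are simple.

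Run the proof of Theorem 1 with all agents as test agents and the same $p$ for every $\eta$. By Lemma 4, the limit as $\eta\downarrow\delta_n$ is a set $B=\{y\in\Delta:p\cdot y\le\beta\}$ with $d_H(X_2,B)\le2\delta_n$. Take a regular agent with utilities $u$, multiplier $\mu$, and lottery $x$. Let $z$ be optimal for her in $B$. Since $x$ is optimal for her in $X_2$,
$$|u\cdot(x-z)|\le2\delta_n\operatorname{osc}(u).$$
It remains to show that $|u\cdot(x-z)|\ge\operatorname{sep}(u)\,d(x,z)$.

By duality, $z$ uses only maximizers of $u_s-\mu'p_s$ for some $\mu'\ge0$. If $\mu'=\mu$, both lotteries lie on one edge of $\Delta$, and the inequality is clear. Otherwise, let $s$ be a maximizer for the larger multiplier and $t$ a maximizer for the smaller. Adding their optimality conditions gives $p_t\ge p_s$, and the condition for $t$ then gives $u_t\ge u_s$. So every service used by one lottery is weakly better than every service used by the other. Independent draws from $x$ and $z$ differ with probability at least $d(x,z)$, which gives the inequality.

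*Part (b).* The sets $\{u\in U_{rst}:0<\alpha_{rst}(u)<1\}$ are disjoint, so there are at most $1/\kappa$ ordered triples. Put $\ell=2\log n/(\kappa n)$, and lay $\lfloor3/\ell\rfloor$ consecutive cells of length $\ell$ starting at $-1$. The probability that some triple has an empty cell is at most
$$\frac{3}{\kappa\ell}\,e^{-n\kappa\ell}=\frac3{2n\log n}\le\frac1n.$$
If no cell is empty, then $\delta_n\le2\ell$. Finally, $\Gamma_2\le2\delta_n$ holds by Theorem 1 if $\delta_n<1$, and trivially otherwise.

*Part (c).* Up to a positive affine rescaling, $u_q=-\log E_q$, where the $E_q$ are independent exponential variables with rates $\sigma_q$. On $U_{rst}$, substitute
$$(E_r,E_t,E_s)=(z,\ ze^{-w},\ ze^{-\alpha w}),\qquad z,w>0.$$
Then $\alpha=\alpha_{rst}(u)$, the Jacobian is $z^2we^{-(1+\alpha)w}$, and all other $E_q$ must exceed $z$. Put $M=\max\{1,e^{-\alpha w}\}$. The shares sum to one, so the density of $\alpha$ on $U_{rst}$ is at least
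$$\sigma_r\sigma_s\sigma_t\int_0^\infty\!\!\int_0^\infty z^2e^{-zM}\,we^{-(1+\alpha)w}\,dz\,dw.$$
The double integral equals $2/(1+\alpha)^2$ for $\alpha\ge0$ and $2/(1-2\alpha)^2$ for $\alpha<0$. It is therefore at least $2/9$ on $(-1,2)$. □

### A.4. Sharpness of the Rates

**Proof of Theorem 4(a).** The upper bound is Theorem 3 with $\kappa=2/(9m^3)$. That theorem also gives $\delta_n<1/2$ with probability tending to one, uniformly in $m$. We prove the lower bound in three steps.

*Step 1: Choosing prices.* Fix distinct services $s,t,h$, and let $L$ be the nonempty set of the others. When $u_t>u_s$, write $v=(u-u_s\mathbf 1)/(u_t-u_s)$. Let $G$ be the event that $u_t>u_s$ and $v_r<0$ for all $r\in L$. Put $J_h=(2,9/4)$, and put $J_r=(-1/2,-1/4)$ for $r\in L$. We claim that
$$\mathbb P(G,\ v_q\in J_q)\le32/m^3\qquad\text{for all }q\notin\{s,t\}.\tag{6}$$

For $q=h$, the event forces the top three services to be $h,t,s$, in this order. That has probability $1/(m(m-1)(m-2))\le 8/m^3$.

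For $q\in L$, rescale so that $u=-\log E$ with independent standard exponential coordinates. Condition on $E_t=w<E_s=z$. The event requires $z<E_q<z^{3/2}w^{-1/2}$, and it requires $E_r>z$ for the other $m-4$ services in $L$. Its probability is at most
$$\int_0^\infty\!\!\int_0^ze^{-(m-2)z}z^{3/2}w^{-1/2}\,dw\,dz=\frac4{(m-2)^3}\le\frac{32}{m^3}.$$

Let $N=\lceil1024\,n/(m^3\log n)\rceil$ and $\gamma=1/(20N)$. Cut each $J_q$ into $N$ open cells of length $5\gamma$. Call a cell *occupied* if some agent in $G$ has $v_q$ in it. By (6), at least $N/2$ cells of $J_q$ are hit by a given agent with probability at most $64/(m^3N)\le\log n/(16n)$. Each of these is empty with probability at least $n^{-1/8}$.

Multinomial counts are negatively associated (Joag-Dev and Proschan 1983). In particular, the probability that several disjoint cells are all occupied is at most the product of their individual probabilities. So the probability that some $J_q$ has no empty cell is at most $m\exp(-Nn^{-1/8}/2)$. This tends to zero uniformly in $m$, because $N\ge n^{1/4}/\log n$.

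Choose an empty cell $(p_q,p_q+5\gamma)$ in each $J_q$, and set $p_s=0$ and $p_t=1$. For an agent with $u_t>u_s$, let
$$g=\max_{q\notin\{s,t\}}(v_q-p_q).$$
An agent with $0<g<5\gamma$ would lie in $G$ and occupy a chosen cell, so there is no such agent.

*Step 2: A valid allocation.* Apply Lemma 6 with
$$B=\{y\in\Delta:p\cdot y\le\tfrac12\},\qquad y^*=(\tfrac12-\gamma)e_s+(\tfrac12+\gamma)e_t.$$
An agent with $u_t\le u_s$ weakly prefers $(e_s+e_t)/2\in B$ to $y^*$.

Next consider an agent with $g\ge5\gamma$, attained at $q$. Take the lottery of cost $1/2$ on $\{q,t\}$ if $q\in L$, or on $\{s,h\}$ if $q=h$. It puts mass at least $2/9$ on $q$. Its value under $v$ is thus at least $\frac12+\frac29g\ge\frac12+\gamma=v\cdot y^*$.

The remaining agents have $g\le0$. For them, $v\le p$ and $v\cdot y^*=p\cdot y^*>1/2$. These are exactly the agents who receive $y^*$, so the allocation is valid. All its lotteries are simple.

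Fix $r\in L$. Since $\delta_n<1/2$, some agent in $U_{rst}$ has $\alpha_{rst}\in(1/2,1)$. She has $v_q<-1$ for all $q\notin\{s,t\}$, so she receives $y^*$.

Another agent lies in $U_{srh}$ with $\alpha_{srh}\in(0,1)$. She ranks $h,r,s$ first, in this order, and so is served from $B$. She buys neither $s$ nor $t$, because $r$ is better and cheaper. No sure service in $L$ is optimal for her, because she could afford to mix in some $h$. Hence she receives the lottery $z$ of cost $1/2$ on $\{o,h\}$ for some $o\in L$. Thus $y^*,z\in X_2$.

*Step 3: The distance to budget sets.* Put $b_o=\frac12-p_o\in[\frac34,1]$ and $b_h=p_h-\frac12\in[\frac32,\frac74]$. Then $z$ is proportional to $e_o/b_o+e_h/b_h$. Define
$$\zeta^1=(\tfrac12+\gamma)e_t+\frac{e_o}{4b_o},\qquad\zeta^2=(\tfrac12-\gamma)e_s+\frac{e_h}{4b_h}.$$
Normalize $\zeta^1$, $\zeta^2$, and $\zeta^1+\zeta^2$ to lotteries $z^1$, $z^2$, and $\bar y$. Then $\bar y$ is a mixture of $z^1$ and $z^2$. It is also a mixture of $y^*$ and $z$, so $\bar y\in X_2$. Its positive coordinates are at least $\frac17\big/\frac32>\frac1{11}$.

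Each $\zeta^j$ has total mass less than one and satisfies $(p-\frac12\mathbf 1)\cdot\zeta^j=\gamma/2$. Hence $p\cdot z^j\ge\frac12+\frac\gamma2$.

Let $w=(1-\lambda)w'+\lambda y^*$, with $w'\in B$, be a point of $X_2$ at distance $\varepsilon$ from $z^j$. Since $z^j$ omits $s$ or $t$, we have $\lambda\le3\varepsilon$. Using $\gamma\le1/20$ and $\operatorname{osc}(p)\le11/4$,
$$\frac\gamma2\le p\cdot z^j-\frac12\le\lambda\gamma+\frac{11}4\varepsilon\le3\varepsilon.$$
Lemma 8 with $\omega=1/11$ gives $\operatorname{gap}(X_2)\ge\gamma/72$. For large $n$ we have $N\le2048\,n/(m^3\log n)$, which gives the stated bound. □

**Proof of Theorem 4(b).** Put $R_n=(\log n/n)^{1/(m-2)}$. Constants below may depend on $F$ and $m$. A spherical cap of Euclidean radius $R\le1$ has probability of order $R^{m-2}$.

*Upper bound.* For a large constant $C$, cover the sphere by $O(n)$ caps of radius $CR_n$, each of probability at least $4m\log n/n$. Split the agents into $m-1$ groups of size at least $n/(2m)$. A given group misses a given cap with probability at most $n^{-2}$. So, with probability tending to one, every cap contains at least $m-1$ agents.

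Take any valid allocation. By Theorem 3(a), every direction is within $2CR_n$ of the direction of an agent with a simple lottery. At her direction, the support functions of $X$ and $X_2$ agree. Both functions are 1-Lipschitz, so $d_H(X,X_2)=O(R_n)$.

Next consider the vectors with $(u_r,u_s,u_t)=(0,\alpha,1)$, where $\alpha\in[-1,2]$, and with all other coordinates equal to $-1$. Their directions form a compact subset of the open set $U_{rst}$, and $\alpha_{rst}$ is Lipschitz near this subset. Hence $\delta_n=O(R_n)$. Theorem 1 now gives $\Gamma=O(R_n)$.

*Lower bound.* Let $R=cR_n$, with $c>0$ so small that every cap of radius $2R$ has probability at most $\log n/(8n)$. Choose $\Omega(n/\log n)$ disjoint caps of radius $2R$. Call one *good* if it contains exactly one agent and she lies in the concentric cap of radius $R$. For large $n$, the inner cap has probability at least $1/n$. Each cap is therefore good with probability at least
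$$\Big(1-\frac{\log n}{8n}\Big)^{n-1}\ge n^{-1/4}.$$

The number $Z$ of good caps thus has mean $\Omega(n^{3/4}/\log n)$. Changing one agent changes $Z$ by at most $2$, so the Efron–Stein inequality gives $\operatorname{Var}Z\le2n$. By Chebyshev's inequality, $Z>0$ with probability tending to one.

Let $p$ be the direction of the agent in a good cap. Every other agent's direction is at distance at least $R$ from $p$. Apply Lemma 6 with the $B$ and $y^*$ of Lemma 7. She alone receives $y^*$, and her utilities rescale to $p$, so the allocation is valid. Lemma 7 gives $\Gamma\ge R/(6m(2m+1))$. □
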